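# SUBSET AUTOREGRESSION: A COMPUTATIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subset autoregressions of McLeod and Zhang (2006), selected partial autocorrelations are set to zero. Assuming NP ≠ RP, we show that no polynomial-time method of fitting these models can always match the exact likelihood, even when the model is correct and every partial autocorrelation is at most 1/2 in modulus. For each $\eta>0$ we construct models of order at most $n^\eta$, where $n$ is the series length, and a set of parameter values on which maximum likelihood estimates the first coefficient to within $n^{-1/2+\eta}$. No polynomial-time estimator is reliably within $n^{-\eta}$ throughout this set. Least squares attains the lower bound up to a fixed power of the order. Similar worst-case lower bounds are proved for model identification and diagnostic checking.

## 1. INTRODUCTION

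Let $z_t$ be a stationary Gaussian AR$(p)$ series with mean zero, $\phi(B)z_t=a_t$, with innovation variance $\sigma^2$ and autocovariances $\gamma_k$. Its partial autocorrelations $\zeta_1,\ldots,\zeta_p$ range freely over $(-1,1)^p$ (Barndorff-Nielsen and Schou, 1973). They determine $\phi=\phi^{(p)}$ through the Durbin–Levinson recursion
$$\phi^{(0)}=1,\qquad \phi^{(k)}(B)=\phi^{(k-1)}(B)-\zeta_kB^k\phi^{(k-1)}(B^{-1}). \tag{1}$$
For a set of lags $S=\{i_1<\cdots<i_m\}$ with $i_m=p$, McLeod and Zhang (2006) defined the model $\mathrm{AR}_\zeta(S)$ by requiring $\zeta_k=0$ for $k\notin S$. Its attraction is computational. They choose the lags by sorting the Burg estimates, start a numerical likelihood search from those estimates, and check the fit by a portmanteau test. We ask how close any fast procedure can come to the exact likelihood when $m$ and $p$ are large.

We know of no earlier computational lower bound for these models. Améndola and Riffo (2026) count the critical points of autoregressive and moving average likelihoods. Ghane and Hassibi (2026) prove that $H_\infty$ approximation of a given scalar transfer function is NP-hard. Neither result limits the accuracy of a fast estimator on data generated by the model. For fully observed linear systems, least squares is nearly optimal even when mixing is slow (Simchowitz et al., 2018). The lower bounds of Tsiamis and Pappas (2021) and Bakshi et al. (2023) for ill-conditioned systems apply to slow and fast estimators alike. Bresler, Gamarnik and Shah (2014) and Montanari (2015) prove hardness for exponential families when the estimator receives only moments.

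The closest result is that of Zhang, Wainwright and Jordan (2014). Assuming NP ⊄ P/poly, they show that polynomial-time sparse regression must pay a condition number which best-subset regression avoids. The form of our conclusion follows theirs. Their argument uses a specially built design matrix and an unknown support, and it requires the estimator to return a sparse vector. In our estimation problem there is no design matrix, the lags are known, and the estimator need only return one real number.

The relevant condition number here is
$$\mathcal K(\zeta)=\prod_{k=1}^p\frac{1+|\zeta_k|}{1-|\zeta_k|}, \tag{2}$$
which Cybenko (1980) used to study the numerical stability of the Durbin–Levinson algorithm. Least squares estimates every partial autocorrelation with error of order $(\mathcal K/n)^{1/2}$, ignoring fixed powers of $p$. For $n$ roughly between $\mathcal K$ and $\mathcal K^2$, we construct examples in which maximum likelihood estimates $\zeta_{i_1}$ with the smaller error $\mathcal K^{-1/2}$. In these examples the least squares rate cannot be improved uniformly in polynomial time unless NP = RP. The results are stated in §2, the examples are given in §3, and the proofs are in the appendices.

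## 2. MODEL FITTING

### 2.1 Polynomial-time procedures

A *polynomial-time procedure* is a randomized algorithm which receives the lag sets in question and $z_1,\ldots,z_n$, rounded to polynomially many binary places, and runs in polynomial time. The assumption NP ≠ RP says that no randomized polynomial-time algorithm solves Boolean satisfiability.

For each positive integer $N$, §3.2 defines three lag sets $S_0,S_+,S_-$. They have the same size $m\ge N$, which is polynomial in $N$, and the same largest lag $p\le m^7$. The set $S_-$ is obtained from $S_+$ by replacing one lag.

Throughout, $c$ is a sufficiently large absolute constant, taken to be an integer. A *schedule* is a pair of integer functions $\kappa=\kappa(N)$ and $n=n(N)$ such that $\kappa$ is a power of two and
$$m^{11c}\kappa\le n\le m^{-11c}\kappa^2. \tag{3}$$
Both functions are required to be bounded by a polynomial in $N$ and computable in time polynomial in $N$. An autoregression is called *regular* if all $|\zeta_k|\le1/2$, $\mathcal K(\zeta)\le2\kappa$ and $1/2\le\gamma_0\le2$. Limits in Theorems 2–4 are taken as $N\to\infty$.

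### 2.2 Accuracy of the estimates

Theorem 2 of McLeod and Zhang (2006) states that the Burg estimates are asymptotically efficient in every $\mathrm{AR}_\zeta(S)$. This needs correction, because a submatrix of the inverse information matrix need not equal the inverse of the submatrix. In the $\mathrm{AR}_\zeta(1,12)$ with $\zeta_1=0$, their information matrix gives the maximum likelihood estimate of $\zeta_1$ the asymptotic variance $(1-\zeta_{12}^2)/(1+\zeta_{12}^2)$. Bartlett's formula (Brockwell and Davis, 1991, §7.2) gives the reciprocal of this for the Burg estimate.

For a fixed model and $n\to\infty$, the usual remedy is one Newton step. Our concern is with series whose length is polynomial in $p$. We begin with an elementary upper bound, proved in Appendix A. Let $\bar\zeta_k$ be the partial correlation of $z_t$ and $z_{t-k}$, given the intervening values, computed from the sample second-moment matrix of $(z_t,\ldots,z_{t-p})$ over $p<t\le n$.

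**Theorem 1.** *For every stationary Gaussian AR$(p)$ with mean zero and every $n>2p$,*
$$\mathbb E\max_{k\le p}(\bar\zeta_k-\zeta_k)^2\le\frac{72(p+1)^2\,\mathcal K(\zeta)}{n-p}.$$

The main result shows that the factor $\mathcal K$ can be unavoidable in polynomial time at parameter values where maximum likelihood does much better. It is proved, with Theorems 3 and 4, in Appendices B and C.

**Theorem 2.** *For every schedule there are finite sets $\Theta_N$ of regular members of $\mathrm{AR}_\zeta(S_0)$ with the following properties.*

*(a) With probability tending to one uniformly on $\Theta_N$, the exact likelihood attains its maximum over the whole model, and every parameter value whose loglikelihood is within $m^4$ of the maximum satisfies*
$$|\hat\zeta_{i_1}-\zeta_{i_1}|\le m^{c}\kappa^{-1/2}.$$

*(b) Assume NP ≠ RP. For every polynomial-time estimator $\tilde\zeta_{i_1}$ and every $\delta>0$, there are infinitely many $N$ for which some member of $\Theta_N$ gives*
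$$\Pr\{|\tilde\zeta_{i_1}-\zeta_{i_1}|\ge m^{-c}(\kappa/n)^{1/2}\}\ge\tfrac12-\delta .$$

By Theorem 1, the bound in (b) is sharp up to a fixed power of $m$ throughout the range (3).

To obtain the statement in the abstract, take $m^K\le\kappa<2m^K$ and $n=m^{11c}\kappa$, with $K\ge22c$. The error bound in (a) is then $m^{13c/2}n^{-1/2}$, and that in (b) is $m^{-13c/2}$. Given $\eta>0$, a large enough $K$ makes the first at most $n^{-1/2+\eta}$, the second at least $n^{-\eta}$, and $p\le n^\eta$.

### 2.3 Model identification

The sorting algorithm of McLeod and Zhang (2006, §2.3) minimizes an approximation to the BIC. The next theorem applies to it and to every polynomial-time refinement of it.

**Theorem 3.** *For every schedule there are finite sets $\Theta_N^{\pm}$ of regular members of $\mathrm{AR}_\zeta(S_\pm)$ with the following properties.*

*(a) With probability tending to one uniformly on $\Theta_N^+\cup\Theta_N^-$, the supremum of the loglikelihood over the correct model exceeds that over the other model by at least $m^4$. Hence the exact AIC and BIC both choose correctly between the two.*

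*(b) Assume NP ≠ RP. For every polynomial-time rule for choosing between $S_+$ and $S_-$ and every $\delta>0$, there are infinitely many $N$ for which the rule is correct with probability at most $\frac12+\delta$ at some member of $\Theta_N^+\cup\Theta_N^-$.*

### 2.4 Diagnostic checking

A test of $\mathrm{AR}_\zeta(S_0)$ has *level $\alpha$* if its rejection probability is at most $\alpha+o(1)$ uniformly over the regular members of that model.

**Theorem 4.** *For every schedule there are finite sets $\Omega_N$ of regular AR$(p)$ alternatives with the following properties.*

*(a) There is a likelihood ratio test whose rejection probability tends to zero uniformly on all of $\mathrm{AR}_\zeta(S_0)$ and to one uniformly on $\Omega_N$.*

*(b) Assume NP ≠ RP. For every polynomial-time test of level $\alpha$ and every $\delta>0$, there are infinitely many $N$ for which the power against some member of $\Omega_N$ is at most $\alpha+\delta$.*

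Part (b) covers every portmanteau test of level $\alpha$ whose residuals come from a polynomial-time fit.

## 3. CONSTRUCTION OF THE EXAMPLES

Write $\langle g\rangle$ for the mean of $g$ over $[-\pi,\pi]$, and $g_k=\langle g\cos k\omega\rangle$ for the coefficients of an even function. Spectral densities are normalized so that $\gamma_k(f)=f_k$. Thus an autoregression has $f=\sigma^2/|\phi(e^{i\omega})|^2$. By the Fejér–Riesz theorem, the AR$(L)$ densities are exactly the reciprocals of the positive cosine polynomials of degree at most $L$. Put
$$\nu=7N+2,\quad M=210\nu^7,\quad h=7M,\quad s=2h+1,\quad L=s^2,\quad R=L^5 .$$

### 3.1 A seasonal model with narrow peaks

Write $\kappa=2^r$. Let $F$ be the spectral density of the AR$(r+1)$ with unit variance and partial autocorrelations $(0,\frac13,\ldots,\frac13)$. It has a narrow peak of height $\kappa$ at zero. This is a finite-order version of the isolated mass point of the Geronimus polynomials (Simon, 2005, §1.6).

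Our examples are small perturbations of $F(s\omega)$, which has peaks at the seasonal frequencies of period $s$. Informally, the masses of these peaks are poorly determined by the data. Changing them moves $\gamma_j$ and $\gamma_{s-j}$ by almost equal amounts, so the contrasts
$$D_j(f)=\gamma_j(f)-\gamma_{s-j}(f),\qquad 0\le j\le h, \tag{4}$$
remain well determined. The constraints $\zeta_k=0$ will supply the missing information, but only through a system of nearly quadratic equations.

### 3.2 The lags

Let $\Phi$ be a Boolean formula in conjunctive normal form with $N$ variables and $2N$ clauses, no clause containing a variable twice. Let $\chi_{li}$ be $1$, $-1$ or $0$ according as variable $i$ occurs in clause $l$ positively, negatively or not at all. Consider the $5N$ equations
$$X_i^2=1,\qquad T_l-\sum_i\chi_{li}X_i=\sum_i|\chi_{li}|,\qquad 2T_lW_l=1\qquad(i\le N,\ l\le2N). \tag{5}$$
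Here $T_l$ is twice the number of true literals in clause $l$. So the real solutions correspond one-to-one to the satisfying assignments. We also use the two extra equations $X_1=1$ and $X_1=-1$.

Define
$$b_i=M+i+4\nu^2i^2+16\nu^4i^3\in[M,1.1M],\qquad 1\le i\le\nu.$$
This is a standard power-sum construction of a Sidon-type set. The digits of $b_i+b_j+b_k-3M$ in base $4\nu^2$ give the first three power sums of $i,j,k$. Hence a sum of three of the $b_i$ determines its terms, with multiplicity, and so does a sum of two.

Let $A=\{b_1,\ldots,b_{5N}\}$. Attach the unknowns $X,T,W$, in that order, to the elements of $A$. Write $x_b$ for the unknown attached to $b$, and put $x_j=0$ for $j\notin A$. Each equation receives a label $e$:

- The equation $X_i^2=1$ receives $2b_i$.
- The equation $2T_lW_l=1$ receives $b_{N+l}+b_{3N+l}$.
- The $2N+2$ linear equations receive the labels $2b_j$, $5N<j\le\nu$, in a fixed order.

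With $(x*x)_e=\sum_{j+k=e}x_jx_k$, the equation labelled $e$ has the form
$$(x*x)_e+\sum_{b\in A}\alpha_{e,b}\,x_b=\beta_e,\qquad |\alpha_{e,b}|\le1,\quad|\beta_e|\le N. \tag{6}$$
The labels lie in $[2M,2.2M]$. The sums $e+b$, $b\in A$, lie in $[3M,3.3M]$. These sums are all distinct, because different labels use disjoint sets of indices.

Let $E_0$ be the set of labels of (5). Let $E_\pm$ be obtained from it by replacing the label of $X_1^2=1$ by that of $X_1=\pm1$. For $E\in\{E_0,E_+,E_-\}$, *system $E$* means the equations (6) with $e\in E$. Put
$$\mathcal S_E=A\ \cup\ \{s-j:1\le j\le h,\ j\notin E\}\ \cup\ \{s+1,\ldots,L\}. \tag{7}$$
The sets $S_0,S_+,S_-$ are obtained by multiplying every lag of the corresponding $\mathcal S_E$ by $R$. Thus $m=L-h-1$, $p=L^6$ and $i_1=Rb_1$. The lag sets depend on $N$ but not on $\Phi$.

Let $\mathcal M_E$ be the set of spectral densities of $\mathrm{AR}_\zeta(\mathcal S_E)$. For an AR$(L)$ density $f$, let $P_f$ be the law of $n$ consecutive observations with spectral density $f(R\omega)$. By (1), the three models of §2 are the families $\{P_f:f\in\mathcal M_E\}$. Under $P_f$ the series consists of $R$ independent interleaved series, each with spectral density $f$.

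### 3.3 The series generated by a formula

Put $\Lambda=m^c$, and let $\varepsilon$ be the power of two with $\kappa/(4\Lambda n)<\varepsilon^2\le\kappa/(\Lambda n)$. By (3),
$$\varepsilon\le\Lambda^{-6},\qquad \varepsilon^{-2}n^{-1/2}\le\Lambda^{-3},\qquad(\kappa/n)^{1/2}<2\varepsilon\Lambda^{1/2}. \tag{8}$$
With $e$ running over all $5N+2$ labels, define
$$Q(\omega)=\varepsilon\sum_e\sum_{b\in A}\alpha_{e,b}\cos(e+b)\omega+2\varepsilon^2\sum_e\beta_e\cos e\omega,\qquad f_\Phi(\omega)=\frac{F(s\omega)}{1-Q(\omega)}. \tag{9}$$
A series with law $P_{f_\Phi}$ can be simulated without solving $\Phi$. We shall show that, if $\Phi$ is satisfiable, this law is within $o(1)$ in total variation of a member of the subset model. The signs of the first $N$ coefficients of that member form a satisfying assignment.

## 4. CONCLUDING REMARKS

Unless NP = RP, each of the three stages of model building for $\mathrm{AR}_\zeta$ has instances on which the exact likelihood succeeds and no polynomial-time procedure succeeds uniformly. By Theorem 2, the likelihood also cannot be maximized in polynomial time, even approximately and even on data drawn from the model.

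These are worst-case statements. The lags and parameter values are specially constructed, and the exponent $c$ is large and has not been optimized. The results do not conflict with the success of the method on series such as the sunspot numbers, and they do not concern forecasting. We do not know whether a gap can persist when $n$ is much larger than $\mathcal K^2$.

## APPENDIX A: PROOF OF THEOREM 1

**Lemma 1.** *If positive definite matrices satisfy $(1-\delta)\Gamma\preceq\Gamma_*\preceq(1+\delta)\Gamma$, their corresponding partial correlations differ by at most $6\delta$.*

*Proof.* We may assume $\delta\le1/2$. The inequalities pass to principal submatrices and Schur complements. It is therefore enough to compare correlations when $\Gamma$ is $2\times2$ with unit diagonal. The diagonal entries then change by at most $\delta$, and the off-diagonal entry by at most $2\delta$. So the correlation changes by at most $3\delta/(1-\delta)$. ∎

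Put $U_k=e^{-ik\omega/2}\phi^{(k)}(e^{i\omega})\prod_{j\le k}(1-\zeta_j^2)^{-1/2}$. The spectral density is $\gamma_0|U_p|^{-2}$, and (1) gives
$$U_k=\frac{e^{-i\omega/2}U_{k-1}-\zeta_ke^{i\omega/2}\overline{U}_{k-1}}{(1-\zeta_k^2)^{1/2}},\qquad\frac{1-|\zeta_k|}{1+|\zeta_k|}\le\frac{|U_k|^2}{|U_{k-1}|^2}\le\frac{1+|\zeta_k|}{1-|\zeta_k|}. \tag{10}$$
The standardized backward prediction errors of orders $k=0,\ldots,p$ form an orthonormal basis for the span of $z_t,\ldots,z_{t-p}$. As a series in $t$, the $k$th has spectral density $|U_k|^2/|U_p|^2\le\mathcal K$.

Let $X$ and $Y$ be two of these series over $p<t\le n$, with covariance matrices $\Sigma_X,\Sigma_Y$ and cross-covariance $C$. Since $\Sigma_X\preceq\mathcal KI$ and $C'\Sigma_X^{-1}C\preceq\Sigma_Y$,
$$\operatorname{Var}(X'Y)=\operatorname{tr}(\Sigma_X\Sigma_Y)+\operatorname{tr}(C^2)\le2\mathcal K(n-p).$$
In this basis, the Frobenius distance $\delta$ from the sample second-moment matrix to the identity therefore has $\mathbb E\delta^2\le2(p+1)^2\mathcal K/(n-p)$. Lemma 1 completes the proof. ∎

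## APPENDIX B: FOUR LEMMAS

From now on $N$ is large, so that $r+2\le s$, $\kappa\ge1000s$ and $n\ge2RL$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm.

We write $\tilde O(t)$ for a quantity bounded in modulus by $m^Ct$, where $C$ is an absolute constant that does not depend on $c$, on $\Phi$ or on the schedule. Only finitely many such constants occur, and $c$ is chosen larger than four times each of them. Thus $s$, $L$ and $R$ are $\tilde O(1)$, while a term $\tilde O(\Lambda^{-1/2})$ tends to zero.

We use two standard facts. First, if $K$ is even and $u$ is a cosine polynomial of degree at most $h$, then
$$\langle K(s\omega)\,u\cos j\omega\rangle=K_0u_j,\qquad\langle K(s\omega)\,u\cos(s-j)\omega\rangle=K_1u_j\qquad(0\le j\le h). \tag{11}$$

Second, the contraction principle gives the following inverse function theorem. Suppose that $H$ is continuously differentiable on a closed ball of radius $t$ about $\xi_0$, and that $\|J^{-1}\|\,\|H'-J\|\le1/2$ there for some invertible matrix $J$. Then $\|\xi-\xi_*\|\le2\|J^{-1}\|\,\|H(\xi)-H(\xi_*)\|$ on the ball, and its image contains the ball of radius $t/(2\|J^{-1}\|)$ about $H(\xi_0)$.

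### B.1 The peak

**Lemma 2.** *Put $w=F/\kappa$ and $\mu_k=\langle Fw\cos k\omega\rangle$. Then*
$$F_0=1,\quad F_1=0,\quad \kappa^{-1}\le F\le\kappa,\quad F(\omega)\,|\sin(\omega/2)|\le2,\quad \frac1{100s}\le\mu_1\le\mu_0\le1 .$$

*Proof.* We have $F=|U_{r+1}|^{-2}$. The first three assertions, and $F(0)=\kappa$, follow from the definition and (10).

For $\zeta_k=1/3$, the map $U_{k-1}\mapsto U_k$ is real-linear with determinant one. Apply it once more to define $U_{r+2}$. Then $(8/9)^{1/2}\operatorname{Im}(\overline U_kU_{k+1})$ has the same value for $k=1,\ldots,r+1$. Since $U_1=e^{-i\omega/2}$, its modulus at $k=1$ is
$$\left|\sin\tfrac\omega2+\tfrac13\sin\tfrac{3\omega}2\right|=\left|\sin\tfrac\omega2\right|\left(2-\tfrac43\sin^2\tfrac\omega2\right)\ge\tfrac23\left|\sin\tfrac\omega2\right|.$$
At $k=r+1$ its modulus is at most $\frac43|U_{r+1}|^2$. This proves the fourth assertion.

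The function $e^{i(r+1)\omega/2}U_{r+1}$ is a polynomial in $e^{i\omega}$ of degree less than $s$. Its modulus is at most $\kappa^{1/2}$ and equals $\kappa^{-1/2}$ at zero. Bernstein's inequality bounds its derivative by $s\kappa^{1/2}$, so $F\ge\kappa/4$ for $|\omega|\le1/(s\kappa)$. Hence $1/(16\pi s)\le\mu_0\le1$. Finally,
$$0\le\mu_0-\mu_1=2\langle F^2\sin^2(\omega/2)\rangle/\kappa\le8/\kappa. \qquad ∎$$

Let $g^{(j)}=\cos j\omega-\cos(s-j)\omega=2\sin(s\omega/2)\sin((s-2j)\omega/2)$. Then $D_j(f)=\langle g^{(j)}f\rangle$, and Lemma 2 gives
$$|g^{(j)}(\omega)|\,F(s\omega)\le4. \tag{12}$$

### B.2 The contrasts as functions of the parameters

Fix $E$. For a density $f$, define $d(f)\in\mathbb R^h$ by
$$d_j(f)=\frac{D_j(f)}{\varepsilon D_0(f)}\quad(j\notin E),\qquad d_e(f)=\frac{D_e(f)}{\varepsilon^2D_0(f)}\quad(e\in E).$$
For $f\in\mathcal M_E$, write $\zeta_b=\varepsilon x_b$ for $b\in A$, and $\zeta_{s-j}=\varepsilon y_j$ for $1\le j\le h$, $j\notin E$. All other $\zeta_k$ with $k\le s$ vanish. We call $\xi=(x,y)$ the *coordinates* of $f$. Since $|A|=|E|$, we have $\xi\in\mathbb R^h$, and $d(f)=G(\xi)$ for a map $G$ with values in $\mathbb R^h$.

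Define the quadratic map $G^0$ by
$$G_j^0=x_j-y_j\quad(j\notin E),\qquad G_e^0=(x*x)_e-2\sum_{b\in A}x_by_{e+b}\quad(e\in E).$$
Define $\tau\in\mathbb R^h$ by $\tau_e=\beta_e$ for $e\in E$, by $\tau_{e+b}=\alpha_{e,b}/2$ for every label $e$ and $b\in A$, and by $\tau_j=0$ otherwise. A solution of $G^0(\xi)=\tau$ is called a *root*. By (6), $\xi$ is a root exactly when $y_j=x_j-\tau_j$ for all $j\notin E$ and $x$ solves system $E$. Every root has $\|\xi\|\le2N$.

**Lemma 3.** *(a) We have $\gamma_0(f_\Phi)=1+\tilde O(\varepsilon)$, $\gamma_k(f_\Phi)=\tilde O(\varepsilon)$ for $1\le k\le s$, and $d(f_\Phi)=\tau+\tilde O(\varepsilon)$.*

*(b) If $\|\xi\|\le\Lambda$ and $G(\xi)=\tau+\tilde O(\Lambda^{-3})$, then $\xi$ is within $\tilde O(\Lambda^{-2})$ of a root.*

*(c) On the ball of radius $\Lambda^{-1}$ about any root, $\|\xi-\xi_*\|=\tilde O(\|G(\xi)-G(\xi_*)\|)$. This ball contains a solution of $G(\xi)=d(f_\Phi)$.*

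*Proof.* (a) Expand $(1-Q)^{-1}=1+Q+Q^2+\tilde O(\varepsilon^3)$. The polynomial $Q^2$ has degree at most $6.6M<h$. By (11) and Lemma 2,
$$\gamma_j(f_\Phi)=(1+Q+Q^2)_j+\tilde O(\varepsilon^3),\qquad\gamma_{s-j}(f_\Phi)=\tilde O(\varepsilon^3)\qquad(0\le j\le h).$$
Every coefficient of $Q^2$ is $\tilde O(\varepsilon^2)$. At a label it is $\tilde O(\varepsilon^3)$, because no sum or difference of two frequencies in $[3M,3.3M]$ lies in $[2M,2.2M]$. Since $Q_{e+b}=\varepsilon\alpha_{e,b}/2$ and $Q_e=\varepsilon^2\beta_e$, part (a) follows.

For the other parts we first show that
$$G-G^0\ \text{ and its first derivatives are }\ \tilde O(\Lambda^{-3})\ \text{ for }\ \|\xi\|\le\Lambda. \tag{13}$$
Write $\phi^{(k)}(B)=1-\sum_j\phi_{j,k}B^j$. The Durbin–Levinson algorithm gives the autocorrelations as
$$\rho_k=\sum_{j<k}\phi_{j,k-1}\rho_{k-j}+\zeta_k\prod_{j<k}(1-\zeta_j^2).$$
So $\rho_k$ is a polynomial in $\zeta$, equal to $\zeta_k+\sum_{j<k}\zeta_j\zeta_{k-j}$ up to terms of degree at least three.

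For complex $\zeta$ with $|\zeta_k|\le1/(4s)$, $k\le s$, recursion (1) gives $\sum_j|\phi_{j,k}|\le e^{1/4}-1$. Induction then gives $|\rho_k|\le1/2$. Thus $D_j/D_0=(\rho_j-\rho_{s-j})/(1-\rho_s)$ is holomorphic and bounded by 2 on this polydisc. By Cauchy's estimates, its derivatives of order at most three are $\tilde O(1)$ on the polydisc of half the radius.

Since $\zeta_s=0$, the polynomial $\rho_s$ has no linear term. For $j\notin E$, the linear term of $D_j/D_0$ is $\varepsilon(x_j-y_j)$. For $e\in E$ there is no linear term, and the quadratic term of $\rho_e$ is $\varepsilon^2(x*x)_e$. In a nonzero product $\zeta_j\zeta_{s-e-j}$ the smaller index is at most $h$, so it belongs to $A$. The quadratic term of $\rho_{s-e}$ is therefore $2\varepsilon^2\sum_bx_by_{e+b}$. Taylor's theorem now bounds $G-G^0$ and its first derivatives by $\tilde O(\varepsilon\Lambda^3)$, and (8) gives (13).

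(b) By (13), $y_j=x_j-\tau_j+\tilde O(\Lambda^{-3})$. Substituting this in $G^0_e$ and using $\|x\|\le\Lambda$, we see that $x$ satisfies system $E$ with errors $\tilde O(\Lambda^{-2})$. Hence each $X_i$ is within $\tilde O(\Lambda^{-2})$ of $1$ or $-1$, with the prescribed sign for $X_1$ when $E=E_\pm$. Also $T_l=2k_l+\tilde O(\Lambda^{-2})$, where $k_l$ counts the true literals of clause $l$ under the rounded assignment.

If $k_l=0$, then $|W_l|\le\Lambda$ gives $2T_lW_l=\tilde O(\Lambda^{-1})$, a contradiction. So $k_l\ge1$ and $W_l=1/(4k_l)+\tilde O(\Lambda^{-2})$, which proves (b).

(c) Let $J$ be the Jacobian of $G^0$ at the root. Use the variables $(x_j-y_j)_{j\notin E}$, $X$, $T$, $W$, and order the equations correspondingly. Then $J$ is block triangular with four diagonal blocks. Each of these is a diagonal matrix whose diagonal entries have modulus at least one. All entries of $J$ are $O(N)$, so $\|J^{-1}\|=\tilde O(1)$.

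By (13), $G'=J+\tilde O(\Lambda^{-1})$ on the ball. By (13) and part (a), the value of $G$ at the root differs from $d(f_\Phi)$ by $\tilde O(\Lambda^{-3})$. The inverse function theorem gives both assertions. ∎

### B.3 A member of the model close to the simulated law

Call an AR$(L)$ density $f$ a *companion* of $\Phi$ if
$$f(\omega)=F(s\omega)\{1+\tilde O(\varepsilon)\}\ \text{ uniformly in }\omega,\qquad D_j(f)=D_j(f_\Phi)\quad(0\le j\le h).$$
The density $f_\Phi$ is itself a companion, since $1/f_\Phi$ has degree at most $(r+1)s+h\le L$. The partial autocorrelations of $F(s\omega)$ are $1/3$ at lags $2s,3s,\ldots,(r+1)s$ and zero elsewhere. By Lemma 1, those of a companion differ from these by $\tilde O(\varepsilon)$. So $P_f$ is regular for every companion $f$.

**Lemma 4.** *For every root there is a companion $f\in\mathcal M_E$ whose coordinates are within $\Lambda^{-1}$ of the root, and for which the total variation distance between $P_f$ and $P_{f_\Phi}$ is $\tilde O(\Lambda^{-1/2})$.*

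*Proof.* Take the solution $\xi$ given by Lemma 3(c), and let $\rho_0=1,\rho_1,\ldots,\rho_s$ be the autocorrelations it determines. Since $\xi=\tilde O(1)$, we have $\rho_k=\tilde O(\varepsilon)$ for $k\ge1$. Put $\gamma_k^\dagger=\rho_kD_0(f_\Phi)/(1-\rho_s)$. Then
$$\gamma_j^\dagger-\gamma_{s-j}^\dagger=D_j(f_\Phi)\quad(0\le j\le h),\qquad\gamma_k^\dagger=\gamma_k(f_\Phi)+\tilde O(\varepsilon)\quad(0\le k\le s). \tag{14}$$

*Step 1: matching the autocovariances.* Let $u,v$ be cosine polynomials of degree at most $h$, with coefficients bounded by $\Lambda^{-1}$. Put
$$f=\frac{F(s\omega)}{1-Q+w(s\omega)u+v}.$$
Its reciprocal is $(1-Q+v)/F(s\omega)+u/\kappa$, a positive cosine polynomial of degree at most $L$. So $f$ is an AR$(L)$ density.

Consider the map from the $s+1$ coefficients of $(u,v)$ to $(\gamma_0(f),\ldots,\gamma_s(f))$. The denominator of $f$ is $1+\tilde O(\Lambda^{-1})$, while $\langle F\rangle=1$ and $w\le1$. By (11), the Jacobian is within $\tilde O(\Lambda^{-1})$ of the linear map
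$$\gamma_j=-\mu_0u_j-v_j,\qquad\gamma_{s-j}=-\mu_1u_j\qquad(0\le j\le h).$$
The inverse of this map is $\tilde O(1)$ by Lemma 2. By (14) and the inverse function theorem, there are $u,v=\tilde O(\varepsilon)$ with $\gamma_k(f)=\gamma_k^\dagger$ for $0\le k\le s$.

This $f$ is a companion, and its first $s$ partial autocorrelations are those specified by $\xi$. Since $\mathcal S_E$ contains every lag from $s+1$ to $L$, we have $f\in\mathcal M_E$.

*Step 2: the size of $v$.* Uniformly in $\omega$,
$$f_\Phi-f=F(s\omega)\{w(s\omega)u+v\}\{1+\tilde O(\varepsilon)\}.$$
Multiply by $g^{(j)}$ and take means. The left side gives zero. By (12) and $\langle w\rangle=1/\kappa$, the term in $u$ gives $\tilde O(\varepsilon/\kappa)$. By (11) and (12), the term in $v$ gives $v_j+\tilde O(\varepsilon\max_k|v_k|)$. It follows that $v=\tilde O(\varepsilon/\kappa)$. Since $\langle w^2\rangle\le1/\kappa$, the function $q=f_\Phi/f-1=(w(s\omega)u+v)/(1-Q)$ satisfies
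$$\sup|q|=\tilde O(\varepsilon),\qquad\langle q^2\rangle=\tilde O(\varepsilon^2/\kappa).$$

*Step 3: the divergence.* Put $\psi(t)=t-1-\log t$, so that $\psi(1+t)\le t^2$ for $|t|\le1/2$. We compute the Kullback–Leibler divergence $\mathrm{KL}(P_{f_\Phi}\|P_f)$ by the chain rule.

The first $L$ values of each interleaved series contribute $\frac12\sum_i\psi(\lambda_i)$. Here the $\lambda_i$ are the eigenvalues of their covariance matrix under $f_\Phi$ relative to that under $f$, and they lie within $\sup|q|$ of one. Both densities are AR$(L)$, so by Kolmogorov's formula $\log\sigma^2=\langle\log f\rangle$ each later value contributes $\frac12\langle\psi(f_\Phi/f)\rangle$. The total is at most
$$RL\sup q^2+n\langle q^2\rangle=\tilde O(\varepsilon^2+n\varepsilon^2/\kappa)=\tilde O(\Lambda^{-1}).$$
Pinsker's inequality completes the proof. ∎

### B.4 The exact likelihood

Let $\ell(f_*)$ be the exact loglikelihood of $P_{f_*}$. The next lemma requires no bound on $\mathcal K$.

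**Lemma 5.** *Let the data have law $P_f$, where $f$ is any AR$(L)$ density. With probability $1-O(1/L)$, uniformly in $f$, the following hold.*

*(a) We have $\sup\ell(f_*)-\ell(f)=O(L^3)$, the supremum being over all AR$(L)$ densities.*

*(b) The AR$(L)$ densities with $\ell(f_*)\ge\ell(f)-L^4$ lie in a compact subset of the parameter space. For each of them, and every cosine polynomial $g$ of degree at most $L$,*
$$|\langle g(f_*-f)\rangle|=O(L^2n^{-1/2})\,\langle g^2f^2\rangle^{1/2}.$$

*Proof.* Let $\Gamma$ be the $L\times L$ covariance matrix of $f$, and use stars for quantities belonging to $f_*$. Let $\hat\Gamma_1$ be the sample second-moment matrix of the $R$ initial blocks of length $L$.

Regress the other $n'=n-RL\ge n/2$ observations on their $L$ predecessors in the same interleaved series. Let $Z_t$ be the regressor vectors and $\hat\Gamma_2=\sum Z_tZ_t'/n'$. Let $\hat\phi$ and $\hat\sigma^2$ be the least squares coefficients and the mean squared residual. Up to a term depending only on the data, $-2\ell(f_*)$ equals
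$$V(f_*)=R\sum_i\psi(\lambda_i)+n'\psi\Big(\frac{\hat\sigma^2}{\sigma_*^2}\Big)+\frac{n'}{\sigma_*^2}(\phi_*-\hat\phi)'\hat\Gamma_2(\phi_*-\hat\phi), \tag{15}$$
where the $\lambda_i$ are now the eigenvalues of $\Gamma_*^{-1}\hat\Gamma_1$. All the terms are nonnegative.

For $Z\sim\mathcal N(0,\Gamma)$ we have $\mathbb E\|\Gamma^{-1/2}ZZ'\Gamma^{-1/2}-I\|_F^2=L(L+1)$. Use convexity within each interleaved series and independence between them, noting that each series has weight at most $2/R$. The terms $a_tZ_t$ are uncorrelated. It follows that
$$R\sum_{i=1}^2\|\Gamma^{-1/2}\hat\Gamma_i\Gamma^{-1/2}-I\|_F^2+\frac{\|\Gamma^{-1/2}\sum a_tZ_t\|_2^2}{n'\sigma^2}+\frac{(\sum a_t^2/\sigma^2-n')^2}{n'}$$
has expectation $O(L^2)$. It is therefore at most $L^3$ with probability $1-O(1/L)$.

On this event both Frobenius norms are at most $1/L$, and the least squares formulae give
$$(\hat\phi-\phi)'\Gamma(\hat\phi-\phi)=O(\sigma^2L^3/n),\qquad(\hat\sigma^2/\sigma^2-1)^2=O(L^3/n).$$
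Hence $V(f)=O(L^3)$, which proves (a).

If $\ell(f_*)\ge\ell(f)-L^4$, each term of (15) is at most $3L^4$. Since $R=L^5$, this gives
$$\tfrac12\Gamma\preceq\Gamma_*\preceq2\Gamma,\qquad\frac{\sigma_*^2}{\sigma^2}=1+O(L^2n^{-1/2}),\qquad(\phi_*-\phi)'\Gamma(\phi_*-\phi)=O(\sigma^2L^4/n). \tag{16}$$
Compactness follows from (16) and the identity $\sigma_*^2=\gamma_0(f_*)\prod_k(1-\zeta_{*k}^2)$.

It remains to prove the inequality in (b). Regard $\phi,\phi_*$ as polynomials on the unit circle, and write $|q|_f^2=\langle|q|^2f\rangle$. Let $H$ be analytic on the closed unit disc, with $H(0)$ real and $\operatorname{Re}H=g/|\phi|^2=gf/\sigma^2$ on the circle. Then
$$\phi H=(2g-\phi\,\overline{\phi H})/\overline\phi .$$
The left side has no negative frequencies, and the right side has none above $L$. Hence $q=\phi\,\{H-H(0)\}$ is a polynomial of degree at most $L$ with no constant term. It satisfies
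$$g=H(0)|\phi|^2+\operatorname{Re}(\phi\overline q),\qquad\sigma^4H(0)^2\le\langle g^2f^2\rangle,\qquad\sigma^2|q|_f^2\le2\langle g^2f^2\rangle .$$
By the Yule–Walker equations, $\phi$ is orthogonal under $f$ to every polynomial without constant term, and so is $\phi_*$ under $f_*$. Therefore
$$\langle g(f_*-f)\rangle=H(0)\left(\sigma_*^2-\sigma^2+|\phi-\phi_*|_{f_*}^2\right)+\operatorname{Re}\langle(\phi-\phi_*)\overline qf_*\rangle .$$
Both $q$ and $\phi-\phi_*$ involve only the powers $1,\ldots,L$. By (16), their squared norms under $f_*$ are at most twice those under $f$. The Cauchy–Schwarz inequality and (16) complete the proof. ∎

## APPENDIX C: PROOF OF THEOREMS 2, 3 AND 4

### C.1 The sets of parameter values

For each $\Phi$ with exactly one satisfying assignment, system $E_0$ has exactly one root. Choose $f$ by Lemma 4 and place $P_f$ in $\Theta_N$.

For the same $\Phi$, exactly one of the systems $E_+,E_-$ is solvable. Apply Lemma 4 to that system, and place the resulting law in $\Theta_N^+$ or $\Theta_N^-$ accordingly.

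Let $\Omega_N$ consist of the laws $P_{f_\Phi}$ with $\Phi$ unsatisfiable. All these laws come from companions, so they are regular.

### C.2 Proof of the assertions (a)

Let the data have law $P_f$, where $f$ is a companion of $\Phi$, and work on the event of Lemma 5. Let $E$ be any of the three label sets. Suppose that $f_*\in\mathcal M_E$ has coordinates $\xi_*$ and satisfies
$$\ell(f_*)\ge\ell(f)-L^4. \tag{17}$$

Apply Lemma 5(b) with $g=\cos k\omega$, $0\le k\le s$. Since $\langle f^2\rangle\le4\kappa$, (8) gives $\gamma_k(f_*)-\gamma_k(f)=\tilde O(\varepsilon\Lambda^{1/2})$. The covariance matrix of order $s+1$ is $I+\tilde O(\varepsilon)$ under $f$, so it is $I+\tilde O(\varepsilon\Lambda^{1/2})$ under $f_*$. Lemma 1 then gives $\|\xi_*\|=\tilde O(\Lambda^{1/2})\le\Lambda$.

Next apply Lemma 5(b) with $g=g^{(j)}$. By (12), $|g^{(j)}f|\le8$, so $D_j(f_*)=D_j(f_\Phi)+\tilde O(n^{-1/2})$. Since $D_0(f_\Phi)=1+\tilde O(\varepsilon)$, Lemma 3(a) and (8) give
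$$G(\xi_*)=d(f_\Phi)+\tilde O(\varepsilon^{-2}n^{-1/2})=\tau+\tilde O(\Lambda^{-3}). \tag{18}$$
By Lemma 3(b), system $E$ is solvable and $\xi_*$ is within $\Lambda^{-1}$ of a root.

*Theorem 2(a).* The maximum is attained, by the compactness in Lemma 5(b). Since $m\le L$, every parameter value within $m^4$ of the maximum satisfies (17). The root is unique, so $\xi_*$ and the true coordinates $\xi$ lie in the same ball. Also $G(\xi)=d(f_\Phi)$. By Lemma 3(c), (18) and (8),
$$|\hat\zeta_{i_1}-\zeta_{i_1}|\le\varepsilon\|\xi_*-\xi\|=\tilde O(\varepsilon^{-1}n^{-1/2})=\tilde O(\Lambda^{1/2}\kappa^{-1/2})\le m^c\kappa^{-1/2}.$$

*Theorem 3(a).* The system belonging to the wrong model has no solution, so no member of that model satisfies (17). The correct model contains $f$.

*Theorem 4(a).* Reject when the log likelihood ratio of $\mathrm{AR}_\zeta(R,2R,\ldots,LR)$ against $\mathrm{AR}_\zeta(S_0)$ is at least $L^4$. By Lemma 5(a), this has probability $O(1/L)$ under every member of the null model. If $\Phi$ is unsatisfiable and $f=f_\Phi$, no member of $\mathcal M_{E_0}$ satisfies (17), so the test rejects.

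### C.3 Proof of the assertions (b)

*Simulation.* The function $1/f_\Phi$ is a cosine polynomial of degree at most $L$. Its coefficients are rational and computable in polynomial time, and its values lie in $[1/(2\kappa),2\kappa]$. Bernstein's inequality gives $|f_\Phi'|=O(L\kappa^3)$. So Riemann sums yield the autocovariances to any inverse-polynomial accuracy in polynomial time.

The covariance matrix of $P_{f_\Phi}$ has eigenvalues in $[1/(2\kappa),2\kappa]$. We can therefore compute a rational covariance matrix whose Gaussian law is within $o(1)$ of $P_{f_\Phi}$ in total variation. A Cholesky factorization and high-precision normal variates then give any polynomial number of digits of a sample, with a further error $o(1)$.

By Lemma 4, a procedure run on this simulated series behaves, up to probability $o(1)$, as it does under any law $P_f$ supplied by that lemma for $\Phi$. The simulation uses no satisfying assignment.

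*Complexity results used.* Valiant and Vazirani (1986) give a randomized polynomial-time map between formulas in conjunctive normal form which preserves unsatisfiability. With at least inverse-polynomial probability, it takes a satisfiable formula to one with exactly one satisfying assignment. Hence NP = RP if unique satisfying assignments can be found in randomized polynomial time. Also, NP ⊆ BPP implies NP = RP (Ko, 1982).

Any formula can be given $N$ variables and $2N$ clauses, for any $N$ exceeding its numbers of variables and clauses, without changing the number of satisfying assignments. To do so, delete tautologies and repeated literals, add new variables fixed by unit clauses, and repeat clauses.

*Theorem 2(b).* At the member of $\Theta_N$ belonging to $\Phi$, we have $|\zeta_{i_1}/\varepsilon-X_1|\le\Lambda^{-1}$, where $X$ is the satisfying assignment. So $\zeta_{i_1}$ has the sign of $X_1$, and (8) gives
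$$|\zeta_{i_1}|\ge\varepsilon/2\ge m^{-c}(\kappa/n)^{1/2}.$$
Suppose the assertion fails for some estimator and some $\delta$. Then, for all large $N$ and all uniquely satisfiable $\Phi$, the sign of the estimate on a simulated series equals $X_1$ with probability at least $(1+\delta)/2$. A majority vote over $N$ independent simulations finds $X_1$ with exponentially small error probability. Renumbering the variables so that each comes first in turn yields the whole assignment. Hence NP = RP.

*Theorem 3(b).* The correct choice between $S_+$ and $S_-$ is the sign of $X_1$, so the same argument applies.

*Theorem 4(b).* Suppose that for all large $N$ the power exceeds $\alpha+\delta$ throughout $\Omega_N$. Run the test on a series simulated from $\Phi$. If $\Phi$ is unsatisfiable, it rejects with probability at least $\alpha+\delta-o(1)$. If $\Phi$ is satisfiable, Lemma 4 places the simulated law within $o(1)$ of a regular member of the null model, so the test rejects with probability at most $\alpha+o(1)$. Repetition decides satisfiability with bounded error. Hence NP ⊆ BPP, and so NP = RP. ∎
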